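# $k$-partition Flow Inequalities Describe the Convex Hull of Constant Capacity Fixed-charge Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The three-partition flow cover inequalities of Atamtürk, Gómez and Küçükyavuz are valid for constant capacity fixed-charge network flow, but they do not describe the three-partition polytope. We introduce a larger class of inequalities and prove that, together with the linear programming relaxation, it describes the constant capacity $k$-partition polytope for every $k\ge3$. An inequality uses one concave function for each ordered pair of nodes, and individual functions for a few exceptional arcs. At most $\lfloor 3k/2\rfloor-4$ exceptional arcs are needed between any two nodes, and for $k\ge 8$ some networks need at least $k-7$. The functions can be drawn from a list whose length is bounded in terms of $k$ alone. For three-partitions no arc is exceptional, the right-hand side has a closed form, and the entire polytope can be separated with $O(n\log n)$ arithmetic operations, where $n$ is the number of arcs.

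**Keywords:** integer programming, fixed-charge network flow, $k$-partition, convex hull, separation.

## 1 Introduction

In a *capacitated fixed-charge network flow* problem (CFNF) one decides which arcs of a network to open and how to route flow on them. Let $(V,A)$ be a digraph without loops, possibly with parallel arcs, and let $d\in\mathbb R^V$ be demands that sum to zero. Throughout the paper all arcs have the same capacity, scaled to one. Writing $(\partial y)_i$ for the inflow minus the outflow of node $i$, the problem is to minimize $py+qx$ subject to

$$\partial y=d,\qquad 0\le y\le x,\qquad x\in\{0,1\}^A. \tag{1}$$

Dividing the nodes into $k$ classes and shrinking each class gives a relaxation of the same form, with $k$ nodes and many parallel arcs. Its convex hull is the *$k$-partition polytope*.

Two-partitions give the flow cover inequalities, and Padberg et al. [10] obtain convex hull descriptions with them for constant capacities. Wolsey and Yaman [12] identify larger sets for which such single-node inequalities still suffice. The submodular inequalities of Wolsey [11] apply to any network, and [4] makes them explicit on paths. For network design with general integer capacity variables, complete descriptions are known for single-commodity cut sets [2] and for three-node network loading [9], and facets from $k$-partitions are studied in [1].

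The closest work is that of Atamtürk, Gómez and Küçükyavuz [3]. Their main theorem is the validity of two types of *three-partition flow cover inequalities*. They separate these in $O(n\log n)$ time and note that the ellipsoid method separates the whole three-partition polytope in polynomial time. They also exhibit a facet that is neither of their types nor a flow cover inequality. To our knowledge, no complete description has been given for three or more partitions with arbitrary arcs.

In this work we give such a description, in the original variables, for every $k\ge3$ (Theorem 1). It uses a number of inequality templates that is bounded in terms of $k$, however many arcs there are. For $k=3$ the templates are the vertices of at most three explicit polyhedra of dimension at most 18 (Theorem 2). For larger $k$ some arcs need individual treatment, and we show that the number of these per pair of nodes is of order $k$ in the worst case (Theorems 1 and 3).

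Section 2 reviews the known inequalities in a form that suggests the new ones. Section 3 defines the new inequalities and proves the theorems. Section 4 treats separation, and Section 5 concludes. We write $v(S)=\sum_{i\in S}v_i$, $s^+=\max\{s,0\}$ and $\langle s\rangle=s-\lfloor s\rfloor$. From now on $V=\{0,\dots,k-1\}$, $n=|A|$, $T$ is the convex hull of (1), and $P$ is its linear programming relaxation. We assume $P\ne\emptyset$, which is equivalent to $T\neq\emptyset$.

## 2 Flow cover inequalities

For $0\le r<1$ let $\tau_r(s)=\min\{(1-r)s,\ r(1-s)\}$. An expression $xf(y/x)$ is read as zero when $x=0$. Thus $x\tau_r(y/x)=\min\{(1-r)y,\ r(x-y)\}$.

We use the mixing inequality of Günlük and Pochet [7]. Let $D_1,\dots,D_L$ have fractional parts $0<r_1\le\dots\le r_L$, and put $r_0=0$ and $\omega_l=r_l-r_{l-1}$. If $\sigma\ge0$, $Z_l\in\mathbb Z$ and $\sigma+Z_l\ge D_l$ for all $l$, then $\sigma+\sum_l\omega_lZ_l\ge\sum_l\omega_l\lceil D_l\rceil$. The following is a direct application.

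**Proposition 1.** *Let $W_1,\dots,W_L\subseteq V$ be pairwise nested, and suppose that the numbers $D_l=d(W_l)$ are as above. Put $\pi_i=\sum_{l:\,i\in W_l}\omega_l$. Then $T$ satisfies*

$$\sum_{a=(i,j)\in A}x_a\,\tau_{\langle\pi_j-\pi_i\rangle}(y_a/x_a)\ \ge\ \sum_l\omega_l(1-r_l). \tag{2}$$

*Proof.* Let $A^+$ be the arcs that enter some $W_l$ and $A^-$ those that leave some $W_l$. These sets are disjoint by nestedness. Fix $J\subseteq A^+\cup A^-$. For a solution of (1), let
$$\sigma=y(A^+\setminus J)+(x-y)(A^-\cap J),$$
and let $Z_l$ be the number of open arcs of $J$ entering $W_l$ minus the number leaving it. Then $\sigma+Z_l\ge D_l$.

Put $\Delta_a=\pi_j-\pi_i$ and subtract the equation $\sum_a\Delta_ay_a=\sum_l\omega_lD_l$ from the mixing inequality. An arc of $A^+$ contributes $\Delta_a(x_a-y_a)$ if it is in $J$, and $(1-\Delta_a)y_a$ otherwise. For an arc of $A^-$ the contributions are $(1+\Delta_a)(x_a-y_a)$ and $-\Delta_ay_a$. Minimizing over $J$ gives (2). □

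For $L=1$, inequality (2) implies the lifted flow cover inequalities of the cut. For $k=3$ and the sets $\{2\}$ and $\{1,2\}$, it implies the three-partition flow cover inequalities. Indeed, up to flow conservation, their form (16) in [3] arises by replacing some minima in (2) with one of their arguments. The two types correspond to the two orders of $\langle d_2\rangle$ and $\langle d_1+d_2\rangle$.

## 3 $k$-partition analysis

### 3.1 Preliminaries

Call a flow *basic* if its fractional arcs contain no undirected cycle. In particular, at most one arc between any two nodes is fractional. The vertices of a flow polytope with unit capacities are basic, so a concave cost is minimized by a basic flow. In a basic flow, the value on a fractional arc $(i,j)$ belongs to

$$R_{ij}=\{\langle d(W)\rangle: W\subseteq V,\ j\in W,\ i\notin W\}\setminus\{0\}.$$

To see this, delete the arc from the forest of fractional arcs and let $W$ be the component of $j$. The sets $R_{ij}$ depend only on the fractional parts of the demands.

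*Remark 1.* The polytope $T_\le$ of [3] requires only $(\partial y)_i\le d_i$ for $i\ne0$. It reduces to the equality case. Choose an integer $L>n+\max_i|d_i|$ and add $L$ arcs from node $0$ to each $i\neq0$. On these arcs set $x_a=1$ and $y_a=(d_i-(\partial y)_i)/L$, where $\partial y$ refers to the original arcs. This affine map sends $T_\le$ into the polytope $T$ of the enlarged network, which in turn projects into $T_\le$. Hence substituting the map into a complete description of $T$ gives one of $T_\le$.

### 3.2 Valid inequalities

Choose any *reference set* $C\subseteq A$, with incidence vector $\mathbf 1_C$. An arc $a=(i,j)$ has *residual direction* $(i,j)$ and *residual flow* $y_a$ if $a\notin C$. It has residual direction $(j,i)$ and residual flow $1-y_a$ if $a\in C$. The residual flows meet the *residual demands*
$$\rho=d-\partial\mathbf 1_C.$$
We call $C$ *balanced* if $|\rho_i|<1$ for every $i\in V$.

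A *profile* is a continuous, concave, piecewise linear function $f:[0,1]\to\mathbb R_+$ with $f(0)=0$.

**Definition 1** ($k$-partition flow inequality)**.** Choose a reference set $C$, a set $X\subseteq A$ of *exceptional* arcs, a profile $f_a$ for each $a\in X$, and a profile $f_{ij}$ for each ordered pair of distinct nodes. For $a\notin X$ with residual direction $(i,j)$, let $f_a=f_{ij}$. Put

$$\Psi_a(x_a,y_a)=\begin{cases}x_af_a(y_a/x_a),&a\notin C,\\ (1-x_a)f_a(1)+x_af_a(1-y_a/x_a),&a\in C.\end{cases} \tag{3}$$

The *core network* has nodes $V$, demands $\rho$ and unit capacities. It contains each $a\in X$ in its residual direction, with cost function $f_a$. For each ordered pair $(i,j)$ it also contains infinitely many arcs with cost function $f_{ij}$. Let $h$ be the minimum cost of a flow that uses finitely many of its arcs. The *$k$-partition flow inequality* is

$$\sum_{a\in A}\Psi_a(x_a,y_a)\ \ge\ h. \tag{4}$$

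Each $\Psi_a$ is a minimum of affine functions, one for each piece of $f_a$. So (4) stands for the linear inequalities obtained by selecting one piece for every arc. Inequality (2) follows from (4) with $C=X=\emptyset$ and $f_{ij}=\tau_{\langle\pi_j-\pi_i\rangle}$, since Proposition 1 also applies to finite parts of the core network.

**Proposition 2.** *Inequality (4) is valid for $T$.*

*Proof.* At a solution of (1), $\Psi_a$ equals $f_a$ evaluated at the residual flow of $a$. The residual flows form a flow in the core network, so (4) holds there. Its left-hand side is concave, so it holds on $T$. □

Only finitely many profiles are needed. For a profile belonging to the direction $(i,j)$, consider the form

$$f(s)=w_0s+\sum_{r\in R_{ij}}w_r\tau_r(s),\qquad w\ge0. \tag{5}$$

These are exactly the profiles with breakpoints in $R_{ij}$: here $w_0=f(1)$, and $w_r$ is the drop in slope at $r$. Collect the weights of all profiles in one vector $w$, and let $\mathcal W=\{w\ge0:h(w)\ge1\}$. This set depends only on $\rho$ and on the number of exceptional arcs in each residual direction.

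**Proposition 3.** *For fixed $C$ and $X$, the set $\mathcal W$ is a polyhedron, possibly empty. Its number of vertices is bounded in terms of $k$ and upper bounds on $|X|$ and $\|\rho\|_1$. On $P$, the inequalities (4) given by these vertices imply all inequalities (4) with this $C$ and $X$.*

*Proof.* Replace each profile by its linear interpolant at $R_{ij}\cup\{0,1\}$. This does not increase the left-hand side of (4). It preserves the cost of every basic core flow, and hence preserves $h$. So we may assume (5).

Removing a directed cycle of saturated arcs from a basic core flow does not increase its cost. If there is no such cycle, the saturated arcs decompose into at most $\|\rho\|_1+k$ paths. There are also at most $k-1$ fractional arcs, with values in the sets $R_{ij}$. Thus $h(w)$ is the minimum of a bounded number of linear functions, which proves the first two claims.

At a point of $P$, the left-hand side of (4) is linear in $w$ with nonnegative coefficients. If $h(w)=0$, the inequality is trivial. Otherwise $w/h(w)$ lies in $\mathcal W$, so it is at least a convex combination of vertices. □

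A *template* consists of $\rho$, the numbers of exceptional arcs in each residual direction, and a vertex of $\mathcal W$.

For three nodes the right-hand side is explicit. Define

$$H_{ij}(s)=\lfloor s\rfloor f_{ij}(1)+\min\{f_{ij}(\langle s\rangle),\ f_{ij}(1)+f_{ji}(1-\langle s\rangle)\}\qquad(s\ge0),$$

and $H_{ij}(s)=H_{ji}(-s)$ for $s<0$.

**Proposition 4.** *If $k=3$, $X=\emptyset$ and $C$ is balanced, then*

$$h=\min\big\{H_{01}(\rho_1+s)+H_{02}(\rho_2-s)+H_{12}(s):\ s\in\{-\rho_1,0,\rho_2\}+\{-1,0,1\}\big\}. \tag{6}$$

*Proof.* The value $H_{ij}(s)$ is the least cost of a net flow $s$ from $i$ to $j$ with at most one fractional arc. Let $S=\{-\rho_1,0,\rho_2\}$. In a basic core flow, the net flow $s$ from node 1 to node 2 lies in $S+\mathbb Z$. So $h$ is the minimum of the expression in (6) over $S+\mathbb Z$.

The expression does not decrease when $s\ge\max S$ is raised by one, or when $s\le\min S$ is lowered by one. We may therefore assume $\min S-1<s<\max S+1$. Since $C$ is balanced, $S$ has diameter less than one, and such an $s$ lies in $S+\{-1,0,1\}$. □

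In this case $\mathcal W$ has at most 18 variables. One of the three arguments in (6) is always an integer, so $\mathcal W$ has at most 36 constraints besides $w\ge0$.

**Example 1.** Scaled to unit capacity, Example 2 of [3] has $d_1=0.2$ and $d_2=0.4$. Its arcs $1,\dots,5$ are $(0,1)$, $(1,2)$, $(1,2)$, $(0,2)$ and $(2,0)$. Take $C=X=\emptyset$, $f_{10}(s)=f_{21}(s)=100s$, and

$$\begin{aligned}f_{01}(s)&=\min\{28s,\ 6-2s\},& f_{12}(s)&=\min\{24s,\ 16-16s\},\\ f_{02}(s)&=\min\{22s,\ 12-8s\},& f_{20}(s)&=\min\{18s,\ 12-12s\}.\end{aligned}$$

Formula (6) gives $h=14.4$, attained at $s=0,\ 0.4,\ 0.8,\ 1$. Selecting the second piece for every arc yields

$$6x_1-2y_1+16(x_2-y_2)+16(x_3-y_3)+12x_4-8y_4+12(x_5-y_5)\ge14.4.$$

Up to scaling and flow conservation, this is the facet that [3] exhibits as lying outside its classes.

### 3.3 The convex hull

Our main results are the following.

**Theorem 1.** *Let $k\ge3$. The constant capacity polytope $T$ is the set of points of $P$ that satisfy all inequalities (4) with*

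1. *at most $\lfloor3k/2\rfloor-4$ exceptional arcs between any two nodes, and*
2. *$|\rho_i|\le(k-1)(\lfloor3k/2\rfloor-3)$ for all $i\in V$.*

*These inequalities may be restricted to a list of templates that depends only on the fractional parts of the demands and whose length is bounded by a function of $k$.*

**Theorem 2.** *Let $k=3$. The constant capacity polytope $T$ is the set of points of $P$ that satisfy the inequalities (4) with $X=\emptyset$, $C$ balanced, profiles (5) given by a vertex of $\mathcal W$, and right-hand side (6).*

The proofs start from an arbitrary valid inequality and compute its cost as a function of the net flow between two nodes. We then show that this function can be simplified outside a short interval without losing validity. We first give three propositions. Put
$$g=\lfloor3k/2\rfloor-2\ge2.$$

Let $E$ be the set of all pairs of nodes, each with a fixed orientation. Let $N_e$ be the arcs joining the nodes of $e$, and let $n_e=|N_e|$. For $a\in N_e$ put $z_a=y_a$ if $a$ has the orientation of $e$, and $z_a=1-y_a$ otherwise. In the variables $t_e=z(N_e)$, flow conservation reads $\partial t=d'$, where $d'-d$ is integral.

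Let $\mathcal B$ be the set of all $t\in\mathbb R^E$ with $\partial t=d'$ whose fractional entries form a forest. No bounds are imposed on $t$. As in Section 3.1, $\langle t_e\rangle\in R_{ij}\cup\{0\}$ for $t\in\mathcal B$ and $e=(i,j)$.

The *segments* of a function $F:\mathbb R\to\mathbb R$ are $\Phi_m(s)=F(m-1+s)-F(m-1)$, for $m\in\mathbb Z$ and $s\in[0,1]$. Put $\xi_m=\Phi_m(1)$. Call $F$ *regular* if its segments are concave and

$$\Phi_m(s)\le\Phi_{m+1}(s),\qquad \xi_m-\Phi_m(s)\le\xi_{m+1}-\Phi_{m+1}(s) \tag{7}$$

for all $m$ and $s$. Continuity is not required.

For integers $l<u$, the *truncation* $F^{[l,u]}$ agrees with $F$ on $[l,u]$, repeats the segment $\Phi_{l+1}$ to the left, and repeats $\Phi_u$ to the right. We allow $l=-\infty$ or $u=\infty$. By (7), a truncation of a regular $F$ is regular and is at most $F$. Also, $F^{[l,u]}$ equals $F^{[l,\infty]}$ on $(-\infty,u]$ and equals $F^{[-\infty,u]}$ on $[l,\infty)$.

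**Proposition 5.** *Let $F$ be regular.*

*(a) If $\lfloor t'\rfloor\ge\lceil t\rceil+1$, then $F(t+1)+F(t'-1)\le F(t)+F(t')$.*

*(b) Let $z\in[0,1]^{\mathbb Z}$ have at most one fractional entry, with $z_a=1$ for all sufficiently small $a$ and $z_a=0$ for all sufficiently large $a$. Let $m\in\mathbb Z$ and $t=m+\sum_{a>m}z_a-\sum_{a\le m}(1-z_a)$. Then*
$$\sum_{a>m}\Phi_a(z_a)+\sum_{a\le m}\big(\Phi_a(z_a)-\xi_a\big)\ \ge\ F(t)-F(m).$$

*Proof.* (a) By (7), the difference $F(m+s)-F(m-1+s)=\xi_m-\Phi_m(s)+\Phi_{m+1}(s)$ lies in $[\xi_m,\xi_{m+1}]$. Hence
$$F(t+1)-F(t)\le\xi_{\lceil t\rceil+1}\le\xi_{\lfloor t'\rfloor}\le F(t')-F(t'-1).$$

(b) If $a<a'$ and $z_a<z_{a'}$, then $z_a=0$ or $z_{a'}=1$. By (7), exchanging the two entries does not increase the left-hand side. Finitely many exchanges make $z$ nonincreasing, and then equality holds. □

The next proposition is an exchange argument of the kind used in proximity theorems [6, 8]. The count in its proof determines $g$.

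**Proposition 6.** *Let $G(t)=\sum_{e\in E}F_e(t_e)$ with every $F_e$ regular. Let $t,t'\in\mathcal B$ and $e\in E$ satisfy $\lceil t'_e\rceil-\lfloor t_e\rfloor\ge g+1$. Then there is an integral circulation $\chi$ with $\chi_e=1$ such that*
$$G(t+\chi)+G(t'-\chi)\le G(t)+G(t').$$

*Proof.* Reversing a pair negates its entries in $t$ and $t'$. Say that a pair $b$ can be traversed in a given direction if, oriented that way, $\lfloor t'_b\rfloor\ge\lceil t_b\rceil+1$. Put $D=\lceil t'_e\rceil-\lfloor t_e\rfloor\ge3$. Then $e=(i,j)$ can be traversed from $i$ to $j$, and not backwards.

Let $W$ be the set of nodes reachable from $j$. If $i\in W$, we get a traversable cycle through $e$. By Proposition 5(a), its signed incidence vector is the required $\chi$.

Suppose that $i\notin W$. Let $\delta$ be the set of pairs with exactly one end in $W$, all oriented out of $W$. For $b\in\delta$ we have $\lfloor t'_b\rfloor-\lceil t_b\rceil\le0$, and for the reversed pair $e$ this number is $-D$. For any pair $b$, let $\nu_b\in\{0,1,2\}$ count the fractional numbers among $t_b$ and $t'_b$. For $b\in\delta$ put $\varepsilon_b=\langle t_b\rangle+\langle-t'_b\rangle$. Since $\sum_{b\in\delta}(t'_b-t_b)=0$,

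$$D\le\sum_{b\in\delta}\big(\langle t'_b\rangle+\langle-t_b\rangle\big)=\sum_{b\in\delta}(\nu_b-\varepsilon_b). \tag{8}$$

Consider the graph on $V$ formed by the pairs $b\notin\delta$ with $\nu_b>0$. Each of its components lies on one side of the cut. Call a component *active* if it meets some $b\in\delta$ with $\nu_b>0$. Let there be $c$ active components, with union $U$. By (8), $c>0$.

Take an active component. The pairs outside $\delta$ that have exactly one end in it are integral in both $t$ and $t'$. The pairs of $\delta$ that meet it all leave it or all enter it. Since $t-t'$ is a circulation and $\varepsilon_b\equiv t_b-t'_b\pmod 1$, the sum of $\varepsilon_b$ over these pairs of $\delta$ is an integer. It is positive, hence at least one. Each pair of $\delta$ meets two components, so $\sum_{b\in\delta}\varepsilon_b\ge c/2$.

By the forest property, the $\nu_b$ of the pairs inside $U$ sum to at most $2(|U|-1)$. The pairs outside $\delta$ contribute at least $|U|-c$ to this sum. Thus $\sum_{b\in\delta}\nu_b\le|U|+c-2$. Now (8) gives
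$$D\le|U|+c/2-2\le3k/2-2,$$
so $D\le g$, a contradiction. □

**Proposition 7.** *Let $G$ be as in Proposition 6, and let $e\in E$, $m\in\mathbb Z$ and $\gamma\in\mathbb R$. Suppose that $G(t)\ge\gamma$ for all $t\in\mathcal B$ with $m\le t_e\le m+g-1$. Then there are no $t,t'\in\mathcal B$ with*
$$t_e<m,\qquad t'_e>m+g-1,\qquad \max\{G(t),G(t')\}\le\gamma,\qquad\min\{G(t),G(t')\}<\gamma.$$

*Proof.* Otherwise choose such $t,t'$ with $t'_e-t_e$ smallest. This is possible because only finitely many fractional parts occur. By Proposition 6, one of the points $t+\chi,\ t'-\chi\in\mathcal B$ has value less than $\gamma$.

Suppose it is $t+\chi$. Since $t_e+1<m+1\le m+g-1$, the hypothesis forces $t_e+1<m$. Then $t+\chi$ and $t'$ contradict our choice. The other case is symmetric. □

*Proof of Theorem 1.* The last statement follows from the first and Proposition 3. By Proposition 2, it remains to show that each inequality $py+qx\ge\gamma$, with $\gamma=\min_T(py+qx)$, follows on $P$ from an inequality (4) satisfying conditions 1 and 2.

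We may assume $q\ge0$. Indeed, opening an arc preserves feasibility. So if $q_a<0$, the inequality is a combination of $x_a\le1$ and a valid inequality without $x_a$.

**Step 1: a regular function for each pair.** Let $c_a(z_a)$ be the cost $p_ay_a+q_a\lceil y_a\rceil$, written as a function of $z_a\in[0,1]$. It is concave. Put $\varphi_a(s)=c_a(s)-c_a(0)$ and $\xi_a=\varphi_a(1)$.

Fix $e$ and number the arcs of $N_e$ as $1,\dots,n_e$ in nondecreasing order of $\xi_a$. This complementing and ordering follows the single-node algorithm in [3, Proposition 1]. Let $M>2\max_{a\in A}|\xi_a|$ be large. Add *dummy* arcs with $\varphi_a(s)=-Ms$ for $a\le0$ and $\varphi_a(s)=Ms$ for $a>n_e$, again with $\xi_a=\varphi_a(1)$. Define $F_e$ by $F_e(0)=\sum_{a\in N_e}c_a(0)$ and the segments

$$\Phi_m(s)=\min_{a\in\mathbb Z}\big\{\varphi_a(s)+(\xi_m-\xi_a)^+\big\}. \tag{9}$$

Each $\Phi_m$ is concave, with $\Phi_m(0)=0$, $\Phi_m(1)=\xi_m$ and $\Phi_m\le\varphi_m$. Both $(\xi-\xi_a)^+$ and $\xi-(\xi-\xi_a)^+$ are nondecreasing in $\xi$, so $F_e$ is regular. The segments with $m\le0$ coincide, as do those with $m>n_e$. We add a superscript $e$ when the pair needs to be named.

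Let $G=\sum_eF_e$. Take a basic flow of the original network with cost $\gamma$, and let $t^*\in\mathcal B$ be its vector of totals, so that $0\le t^*_e\le n_e$. We claim that for large $M$,

$$G(t^*)\le\gamma\le G(t)\qquad\text{for all }t\in\mathcal B. \tag{10}$$

The first inequality follows from Proposition 5(b) with $m=0$ and from $\Phi_a\le\varphi_a$.

For the second, write $t_e=m-1+s$ with $0\le s<1$, and let $a$ attain the minimum in (9). Set $z_a=s$. If $a\ge m$, set $z=1$ on all arcs numbered below $m$. If $a<m$, set $z=1$ on all other arcs numbered up to $m$. Set $z=0$ elsewhere. Then
$$F_e(t_e)=\sum_{a\in N_e}c_a(z_a)+M\Big(\sum_{a\le0}(1-z_a)+\sum_{a>n_e}z_a\Big).$$
If the bracket vanishes for every $e$, then $z$ describes a flow of the original network, and $G(t)\ge\gamma$. A nonzero bracket is at least the smallest element of $\{1\}\cup\bigcup_{i\ne j}R_{ij}$, because $R_{ji}=1-R_{ij}$. The functions $c_a$ are bounded, so (10) holds for large $M$.

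**Step 2: truncation.** We truncate the functions $F_e$ one at a time, keeping (10). Its first inequality is preserved automatically. Let $G$ be the current sum and $e$ the next pair. Call an interval *safe* if truncating $F_e$ to it keeps $G\ge\gamma$ on $\mathcal B$. If $[l,\infty]$ and $[-\infty,u]$ are safe and $l<u$, then $[l,u]$ is safe.

Let $l$ be the largest integer with $l\le\min\{\lfloor t^*_e\rfloor,n_e-1\}$ such that $[l,\infty]$ is safe. Truncating to $[-1,\infty]$ changes nothing, so $l\ge-1$. We show that $[-\infty,l+g]$ is safe and that $t^*_e\le l+g$.

Let $G'$ be the sum with $F_e$ truncated to $[l+1,l+g]$. Proposition 7 applies to $G'$ with $m=l+1$. If $[-\infty,l+g]$ were unsafe, some $t'\in\mathcal B$ would have $t'_e>l+g$ and $G'(t')<\gamma$. There are three cases.

- If $l=n_e-1$, then $l+g\ge n_e+1$. Truncating to $[-\infty,l+g]$ changes nothing, and $t_e^*\le l+g$.
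- If $l=\lfloor t^*_e\rfloor$, then $t^*_e<l+1$ and $G'(t^*)\le\gamma$. Proposition 7 excludes $t'$.
- Otherwise $[l+1,\infty]$ is unsafe, so some $t\in\mathcal B$ has $t_e<l+1$ and $G'(t)<\gamma$. Proposition 7 excludes both $t'$ and the possibility $t^*_e>l+g$.

Put $l_e=l$ and $u_e=\min\{l+g,n_e+1\}$. Truncating to $[l_e,u_e]$ is the same as truncating to $[l,l+g]$.

After treating all pairs we have functions $\tilde F_e=F_e^{[l_e,u_e]}$, with segments $\tilde\Phi_a$, such that

$$\sum_e\tilde F_e(t_e)\ge\gamma\ \text{ on }\mathcal B,\qquad 0\le l_e+1\le u_e-1\le n_e. \tag{11}$$

In addition, $u_e-l_e\le g$ and $l_e\le t^*_e\le u_e$.

**Step 3: the inequality.** This step uses only (11). For $e=(i,j)$, give the direction $(i,j)$ length $\xi^e_{u_e}$ and the direction $(j,i)$ length $-\xi^e_{l_e+1}$. Cycles on two nodes have nonnegative length. A longer negative cycle, added repeatedly to $t^*$, would drive $\sum_e\tilde F_e$ to $-\infty$, contrary to (11). Hence there are potentials $\pi$ with
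$$\xi^e_{l_e+1}\le\Delta_e:=\pi_j-\pi_i\le\xi^e_{u_e}.$$
Choose an integer $m_e\in[l_e+1,u_e-1]$ with $\xi^e_{m_e}\le\Delta_e\le\xi^e_{m_e+1}$.

For $a\in N_e$ let $z^0_a=1$ if $a\le m_e$, and $z^0_a=0$ otherwise. Let $C$ be the set of arcs that have $y_a=1$ when $z=z^0$. An arc $a>m_e$ then has residual direction $(i,j)$ and residual flow $z_a$. An arc $a\le m_e$ has residual direction $(j,i)$ and residual flow $1-z_a$. Moreover $\rho=d'-\partial m$, so every $t$ with $\partial t=d'$ satisfies $\sum_e\Delta_e(t_e-m_e)=\sum_i\pi_i\rho_i$.

For all $a\in\mathbb Z$ define
$$f_a(s)=\begin{cases}\tilde\Phi_a(s)-\Delta_es,&a>m_e,\\ \tilde\Phi_a(1-s)-\tilde\Phi_a(1)+\Delta_es,&a\le m_e.\end{cases}$$
These functions are concave, with $f_a(0)=0$ and $f_a(1)\ge0$, so they are nonnegative. Replace each by its interpolant as in Proposition 3. The result is a profile that is no larger and has the same values on basic flows.

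The indices $a\ge u_e$ share one profile, which we take as $f_{ij}$. The indices $a\le l_e+1$ share one, which we take as $f_{ji}$. The remaining $u_e-l_e-2$ indices are arcs of $N_e$ by (11), and we declare them exceptional. Thus the core arcs between $i$ and $j$ are indexed by $\mathbb Z$.

Put $K=\sum_eF_e(m_e)+\sum_i\pi_i\rho_i$. A basic core flow has net flows $t_e-m_e$ for some $t\in\mathcal B$. By Proposition 5(b), its cost on the pair $e$ is at least $\tilde F_e(t_e)-F_e(m_e)-\Delta_e(t_e-m_e)$. Summing and using (11) gives

$$h\ge\gamma-K. \tag{12}$$

Next we claim that for $a\in N_e$ and $0\le y_a\le x_a\le1$,

$$p_ay_a+q_ax_a-c_a(z^0_a)-\Delta_e(z_a-z^0_a)\ \ge\ \Psi_a(x_a,y_a). \tag{13}$$

Both sides are affine along each line segment from $(0,0)$ to a point with $x_a=1$. So it suffices to check (13) for $x_a\in\{0,1\}$. There $p_ay_a+q_ax_a\ge c_a(z_a)$, and $\Psi_a$ is $f_a$ evaluated at the residual flow. If $a>m_e$, the first part of (7) gives
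$$c_a(z_a)-c_a(0)\ge\Phi_a(z_a)\ge\tilde\Phi_a(z_a).$$
If $a\le m_e$, the second part gives
$$c_a(z_a)-c_a(1)\ge\Phi_a(z_a)-\xi_a\ge\tilde\Phi_a(z_a)-\tilde\Phi_a(1).$$
This proves (13).

Finally, $\sum_{a\in N_e}c_a(z^0_a)=F_e(m_e)$. Summing (13) over all arcs, every point of $P$ satisfies $py+qx\ge K+\sum_a\Psi_a$. If the point also satisfies (4), then (12) gives $py+qx\ge\gamma$.

**Step 4: the bounds.** There are $u_e-l_e-2\le g-2$ exceptional arcs in $N_e$, which is condition 1. Also $|t^*_e-m_e|\le g-1$ and $\rho=\partial(t^*-m)$, which gives condition 2. □

*Proof of Theorem 2.* We keep Steps 1 and 3, but truncate the three functions together. Orient the pairs cyclically. The solutions of $\partial t=d'$ are $t_e=\theta+\beta_e$, with fixed $\beta_e$ and $\theta\in\mathbb R$. The set $\mathcal B$ corresponds to $\theta\in\Lambda=\bigcup_e(\mathbb Z-\beta_e)$. Truncating to $[\theta_1,\theta_2]$ now means truncating each $F_e$ to $[\lfloor\theta_1+\beta_e\rfloor,\lceil\theta_2+\beta_e\rceil]$. Safety is defined as before.

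For very small $\kappa$, truncating to $[\kappa,\infty]$ changes nothing. For very large $\kappa$ it makes every segment rise by $M$, so the sum is unbounded below. Hence there are consecutive points $\kappa^-<\kappa$ of $\Lambda$ such that $[\kappa^-,\infty]$ is safe and $[\kappa,\infty]$ is not.

Apply Proposition 7, with $g=2$, to the truncation to $[\kappa,\kappa+1]$ and a pair $e$ for which $m=\kappa+\beta_e$ is an integer. Some point of $\Lambda$ below $\kappa$ has value less than $\gamma$, so no point above $\kappa+1$ does. Thus $[-\infty,\kappa+1]$ is safe, and so is $[\kappa^-,\kappa+1]$.

For each $e$, the open interval $(\kappa^-,\kappa+1)$ contains exactly one point $\kappa_e=m_e-\beta_e$ with $m_e\in\mathbb Z$, and this point lies in $[\kappa,\kappa+1)$. So $F_e$ has been truncated to $[m_e-1,m_e+1]$, and any two of the $\kappa_e$ differ by less than one.

To obtain (11) we must check that $0\le m_e\le n_e$. The truncated sum is bounded below on $\Lambda$, so
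$$\sum_e\xi^e_{m_e}\le0\le\sum_e\xi^e_{m_e+1}.$$
Let $\theta^*$ correspond to $t^*$. If $m_e\le-1$, then $\xi^e_{m_e+1}=-M$. By the choice of $M$, another pair $b$ has $\xi^b_{m_b+1}=M$, that is, $m_b\ge n_b$. Then $\kappa_e\le\theta^*-1$ and $\kappa_b\ge\theta^*$, a contradiction. Likewise, $m_e\ge n_e+1$ forces some $m_b\le0$, and then $\kappa_e\ge\theta^*+1$ and $\kappa_b\le\theta^*$.

Step 3 now applies with $l_e=m_e-1$ and $u_e=m_e+1$, and it gives $X=\emptyset$. Since $\rho=\partial(t^*-m)$ and $t_e^*-m_e=\theta^*-\kappa_e$, each $\rho_i$ is a difference of two of the $\kappa_e$. Hence $C$ is balanced. Propositions 3 and 4 complete the proof. □

*Remark 2.* For $k=3$ a profile (5) has at most three pieces. So every facet of the three-partition polytope can be written with at most six different coefficient pairs $(p_a,q_a)$ among the arcs with a given tail and head.

### 3.4 The number of exceptional arcs

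The bound in condition 1 of Theorem 1 has the correct order of growth.

**Theorem 3.** *For every $k\ge8$ there is a constant capacity network with $k$ nodes for which $T$ is not described by $P$ and the inequalities (4) with fewer than $k-7$ exceptional arcs between any two nodes.*

*Proof.* Let $N=k-6$ and $\epsilon=1/(2N+2)$. The nodes are $s,u,u_1,u_2,u_3,v_0,\dots,v_N$. The demands are $1/2$ at $v_0$, $1-\epsilon$ at $v_1,\dots,v_N$, $-\epsilon$ at $u_1$, and zero at $u,u_2,u_3$. Node $s$ supplies the balance. The arcs are:

- parallel arcs $a_0,\dots,a_N$ from $s$ to $u$;
- parallel arcs $b_0,\dots,b_{N-1}$ from $u_1$ to $u_2$;
- $(u,v_j)$ and $(s,v_j)$ for $j\ge0$, and $(v_j,u_1)$ for $j\ge1$;
- $(v_0,u_3)$, $(u_2,u_3)$, $(u_2,s)$ and $(u_3,s)$.

We define a face $\mathcal F$ of $T$ by setting the following inequalities to equality in turn. Each holds at the solutions of (1) that satisfy the earlier equalities.

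1. $y_{uv_j}\le x_{uv_j}$ for all $j$. Call the common value $\eta_j$, and put $J=\eta_1+\dots+\eta_N$.
2. The only arc leaving $v_j$ carries at least $(1-d_{v_j})\eta_j$, for all $j$.
3. $\sum_ix_{b_i}\ge1$.
4. $x_{u_3s}\ge\eta_0$.
5. $\displaystyle\sum_jj\,y_{a_j}\ \ge\ \sum_i\Big[\frac{i}{\epsilon}\,y_{b_i}-\Big(i+\binom{i+1}2\Big)x_{b_i}\Big]+\frac{y_{u_2u_3}}{\epsilon}-\eta_0$.

Only the last needs an argument. The arcs $a_j$ carry $J+\eta_0$ units, so the left-hand side is at least $\binom{J+\eta_0}2=\binom J2+J\eta_0$. The single open arc $b_i$ carries $\epsilon(J+1)$. The sum on the right is therefore
$$iJ-\binom{i+1}2=\binom J2-\frac{(J-i)(J-i-1)}2\le\binom J2,$$
with equality for $i\in\{J-1,J\}$. Finally, $y_{u_2u_3}\le\epsilon(J+1)\eta_0$ by equality in 4.

For $0\le J\le N$ and $\eta_0\in\{0,1\}$, define a point $Q(J,\eta_0)\in\mathcal F$ as follows. Among $j\ge1$, set $\eta_j=1$ exactly for $j\le J$. Saturate the first $J+\eta_0$ arcs $a_j$, and send $d_{v_j}(1-\eta_j)$ on $(s,v_j)$. Send $\epsilon(J+1)$ on $b_i$ with $i=\min\{J,N-1\}$. Return this amount to $s$ directly if $\eta_0=0$, and through $u_3$ if $\eta_0=1$. This is feasible because $1/2+\epsilon(N+1)=1$. Open all arcs whose status is not prescribed by 1, 3 and 4.

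Let $py+qx\ge\gamma$ hold with equality on $\mathcal F$. Closing $a_j$ in $Q(0,0)$ keeps the point in $\mathcal F$, so $q_{a_j}=0$. The difference $Q(J,1)-Q(J,0)$ is the unit vector of $y_{a_J}$ plus a vector that is affine in $J$. Hence $p_{a_0},\dots,p_{a_N}$ is an arithmetic progression.

Suppose that the inequalities in the statement describe $T$. By Proposition 3, finitely many linear inequalities suffice, each of them a constraint of $P$ or a selection of pieces in (4). Moving the unit on $a_0$ to $a_1$ in $Q(0,1)$ gives a point of $T\setminus\mathcal F$. So one of these inequalities is tight on $\mathcal F$ and has $p_{a_0}\ne p_{a_1}$. Its $N+1\ge3$ coefficients $p_{a_j}$ are then all different, so it is not a constraint of $P$.

By (3), a piece of $\Psi_a$ has no $x_a$ term only if it comes from the first piece of $f_a$ when $a\notin C$, or from the last piece when $a\in C$. The nonexceptional arcs $a_j$ use $f_{su}$ in the first case and $f_{us}$ in the second. They therefore have at most two different coefficients $p_{a_j}$. Thus at least $N-1=k-7$ of the arcs $a_j$ are exceptional, a contradiction. □

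## 4 Separation

Theorem 2 gives exact separation over the whole three-partition polytope. The dependence on $n$ is the same as that of the algorithm in [3] for the three-partition flow cover inequalities alone.

**Proposition 8.** *Let $k=3$. With $O(n\log n)$ arithmetic operations, including comparisons and rounding, one can decide whether a given point lies in $T$ and, if not, find a violated valid linear inequality.*

*Proof.* First check the constraints of $P$. At most three vectors $\rho$ are congruent to $d$ modulo one, sum to zero, and have all entries in $(-1,1)$. For each of them, $\mathcal W$ has at most 18 variables and 54 constraints, so its vertices can be listed in a constant number of operations.

Fix $\rho$ and a vertex. Then $h$ is fixed, and we must minimize $\sum_a\Psi_a$ over the sets $C$ with $\partial\mathbf 1_C=d-\rho$. Orient the pairs cyclically. Describe $C$ by the corresponding binary vector $z^0$, and let $m_e=z^0(N_e)$. The constraint on $C$ determines the three integers $m_e$ up to a common shift. At most $n+1$ shifts satisfy $0\le m_e\le n_e$.

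At the given point, $\Psi_a$ takes one value for $z^0_a=1$ and another for $z^0_a=0$. Sort each $N_e$ by the first value minus the second. For given $m_e$ it is optimal to set $z^0_a=1$ on the first $m_e$ arcs. Prefix sums evaluate all shifts in $O(n)$ operations. If some value is less than $h$, select a minimizing piece of every $\Psi_a$. If this never happens, the point lies in $T$ by Theorem 2. □

## 5 Conclusion

For constant capacities and every $k\ge3$, the $k$-partition flow inequalities and the linear programming relaxation describe the $k$-partition polytope. By Remark 1 they also yield a description of $T_\le$. For three-partitions they account for all the facets that flow cover and three-partition flow cover inequalities leave out.

The templates are given as vertices of polyhedra rather than listed one by one, and we do not determine which of them define facets. The constant in Proposition 8 includes enumerating these vertices, and we have not tested the inequalities computationally. The exact worst-case number of exceptional arcs per pair of nodes also remains open. For $k\ge8$ it lies between $k-7$ and $\lfloor3k/2\rfloor-4$. It would be of interest to find similar descriptions for the multi-commodity and multi-facility models surveyed in [5].
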